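\documentclass[reqno]{amsart}
\usepackage{amsthm,amssymb}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator*{\Limsup}{Lim\,sup}

\begin{document}

\title[Existence of Gradient Consistent Epi-smoothing Functions]{Existence of Gradient Consistent Epi-smoothing Functions with Applications to Polynomial Constraints}
\author{Claude}
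\date{Autonomous unpublished manuscript}

\begin{abstract}
Burke and Hoheisel constructed gradient consistent epi-smoothing functions for convex composite functions under a constraint qualification which makes these functions subdifferentially regular. We ask whether regularity alone guarantees that some such smoothing exists and, if not, whether existence can be read off from the data. Both answers are negative. We study closed sets in $\R^n$ whose tangent cones form a continuous field of $d$-planes. For $n>2d$, the indicator of such a set has a gradient consistent epi-smoothing function if and only if the set is a union of complete immersed $d$-manifolds. For a compact semialgebraic set, the smoothing can be chosen semialgebraic if and only if finitely many compact immersed manifolds suffice. By encoding tilings of the plane, we deduce that existence is undecidable for one polynomial equation in five variables with a compact, regular solution set. For one such equation a gradient consistent smoothing exists, but none is definable in an o-minimal structure.
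\end{abstract}

\keywords{smoothing method, epi-convergence, gradient consistency, subdifferential regularity, branched manifold, Wang tile, undecidability}
\subjclass[2020]{49J52, 49J53, 90C30, 14P10, 03D35, 52C20}

\maketitle

\section{Introduction}\label{sec:intro}

A smoothing method minimizes a nonsmooth function $f$ by computing nearly stationary points of smooth functions $s(\cdot,\mu)$ as $\mu\downarrow0$. Burke and Hoheisel \cite{BH13} base the analysis of such methods on two requirements. The functions $s(\cdot,\mu)$ should epi-converge to $f$, in which case $s$ is an {\em epi-smoothing function}. In addition, the limits of their gradients should be subgradients of $f$, which is a form of Chen's {\em gradient consistency} \cite{Che12}. Building on Beck and Teboulle \cite{BT12}, they meet both requirements for convex composite functions that satisfy the {\em basic constraint qualification} (BCQ), and they observe that the functions they treat are all subdifferentially regular. This suggests the question of the present paper:
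\begin{quote}
{\em Does every subdifferentially regular function have a gradient consistent epi-smoothing function? If not, can one recognize those that do?}
\end{quote}
Any construction is allowed, so the failure of a particular penalty or smoothing kernel does not settle the matter.

The earlier results known to us give sufficient conditions for existence. For regular, locally Lipschitz functions one can mollify \cite{ENW95}, \cite[Theorem 9.67]{RW98}, and finer Lipschitzian results are due to Czarnecki and Rifford \cite{CR06}. Cornet and Czarnecki \cite{CC99} approximate epi-Lipschitz sets together with their normal cones. Further composite models are treated in \cite{BH17,BHK13,Roy23}. Schechtman \cite{Sch24} shows that a continuously convergent smoothing which is definable in an o-minimal structure is gradient consistent on a dense open set.

We give a condition that is necessary and sufficient for a class of regular functions which arises from degenerate equality constraints. These are the indicators of closed sets $C\subset\R^n$ whose tangent cones form a continuous field of $d$-planes. For compact semialgebraic $C$ and $n>2d$, Theorem \ref{th:main} reads as follows.
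\begin{center}
\medskip
\begin{tabular}{l|l}
kind of gradient consistent smoothing & exists if and only if $C$ is\\ \hline
below the indicator & an embedded $C^1$ manifold\\
semialgebraic & a finite union of compact leaves\\
arbitrary & a union of leaves
\end{tabular}
\medskip
\end{center}
Here a {\em leaf} is a complete immersed $C^1$ manifold of dimension $d$. Completeness is a global condition, and it can express that a set of tiles covers the plane. As a result, existence is undecidable for one polynomial equation in five variables, even when the feasible set is known to be compact and regular. Moreover, a smoothing may exist although none can be written with algebraic functions, exponentials and logarithms (Theorem \ref{th:undec}).

Several ingredients come from geometry. Our sets are a loose version of the branched manifolds of Williams \cite{Wil74}, and in codimension one they were studied by Ghomi and Howard \cite{GH14}. Gluing tiles into a branched surface is a standard device of tiling theory \cite{AP98}. Mosher showed that it is undecidable whether an abstract branched surface carries a lamination (see \cite[Section 1]{Zan07}), and the combinatorial part of our reduction is of the same kind. What is new here is the equivalence between smoothing functions and leaves, together with a realization of the tile complex as a regular algebraic set.

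Section \ref{sec:prelim} collects definitions and local properties of our sets. In Section \ref{sec:nec} we extract leaves from an arbitrary gradient consistent epi-smoothing function. Section \ref{sec:suff} contains the converse construction, the main theorem and three examples. In Section \ref{sec:tiles} we pass from tiles to polynomials, and in Section \ref{sec:opt} we draw the consequences for constrained optimization.

{\em Notation:} We follow \cite{BH13,RW98}. The Euclidean norm and the induced operator norm are written $\|\cdot\|$, the distance from $p$ to $C$ is $\dist(p\mid C)$, and $\delta(\cdot\mid C)$ equals $0$ on $C$ and $+\infty$ elsewhere. The derivative of a map $F$ is $F'$, and $[u,v]$ is the segment from $u$ to $v$. A {\em continuum} is a nonempty compact connected set. Manifolds are Hausdorff, second countable, of class $C^1$ and without boundary.

\section{Preliminaries}\label{sec:prelim}

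For a closed set $C\subset\R^n$ and $p\in C$, the {\em tangent cone} $T(p\mid C)$ consists of the limits of quotients $(p_j-p)/t_j$ with $p_j\in C$ and $t_j\downarrow0$. Its polar is the {\em regular normal cone}. The outer limit of the regular normal cones at nearby points of $C$ is the {\em limiting normal cone} $N(p\mid C)$, which is also the limiting subdifferential $\partial\delta(p\mid C)$. The indicator is subdifferentially regular when the two normal cones agree on $C$. If $C$ is understood, we write $T(p)$ and $N(p)$.

\begin{definition}[\cite{BH13}]\label{def:smooth}
Let $f:\R^n\to\R\cup\{+\infty\}$ be lower semicontinuous. A function $s:\R^n\times(0,\infty)\to\R$ is an {\em epi-smoothing function} for $f$ if each $s(\cdot,\mu)$ is $C^1$ and $s(\cdot,\mu_k)$ epi-converges to $f$ whenever $\mu_k\downarrow0$. It is {\em gradient consistent} if
\begin{equation}\label{eq:gc}
\Limsup_{p\to\bar p,\ \mu\downarrow0}\nabla_ps(p,\mu)=\partial f(\bar p)\qquad\forall\,\bar p\in\dom f.
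\end{equation}
For $f=\delta(\cdot\mid C)$ we call such an $s$ a {\em consistent smoothing of $C$}.
\end{definition}

The inclusion $\supset$ in \eqref{eq:gc} is automatic \cite[Lemma 3.4]{BH13}. If $s$ is a consistent smoothing of $C$, then $s_k:=s(\cdot,1/k)$ has the following properties.
\begin{itemize}
\item[(S1)] If $p_k\to p$ along a subsequence, then $\liminf s_k(p_k)\ge\delta(p\mid C)$ along it.
\item[(S2)] Every $p\in C$ is the limit of points $p_k$ with $s_k(p_k)\to0$.
\item[(S3)] If $p_k\to p\in C$ and $\nabla s_k(p_k)\to v$ along a subsequence, then $v\in N(p)$.
\end{itemize}

We now introduce the sets to be studied.

\begin{definition}[Branched $d$-folds and leaves]\label{def:fold}
Let $1\le d<n$. A nonempty closed set $C\subset\R^n$ is a {\em branched $d$-fold} if $T(p)$ is a $d$-dimensional subspace that depends continuously on $p\in C$. A {\em leaf} of $C$ is a $C^1$ immersion $\iota:M\to\R^n$ of a connected $d$-manifold such that $\iota(M)\subset C$ and $M$ is complete for the length metric $\ell$ of the norms $\|\xi\|:=\|\iota'(a)\xi\|$, $\xi\in T_aM$. The leaf is {\em compact} if $M$ is.
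\end{definition}

For a branched $d$-fold the map $p\mapsto T(p)^\perp$ has closed graph. Hence $N(p)=T(p)^\perp$, and $\delta(\cdot\mid C)$ is subdifferentially regular. As $N(p)$ is convex, \eqref{eq:gc} is then equivalent to its convexified version in \cite{Che12}. Note also that $\iota'(a)T_aM=T(\iota(a))$ for every immersion of a $d$-manifold into $C$.

Given $\bar p\in C$, choose orthonormal affine coordinates $(x(p),z(p))\in\R^d\times\R^{n-d}$ with origin $\bar p$ in which $T(\bar p)=\R^d\times\{0\}$. For all small $r\in(0,1]$, the set
\[
Z:=\{p\mid\|x(p)\|\le2r,\ \|z(p)\|\le3r\}
\]
has the following property: for every $p\in C\cap Z$,
\begin{equation}\label{eq:box}
\|z(p)\|\le\|x(p)\|\quad\text{and $T(p)$ is the graph of a linear map }L(p):\R^d\to\R^{n-d}.
\end{equation}
We call such a $Z$ a {\em box at $\bar p$}, and put
\[
D:=\{u\in\R^d\mid\|u\|\le r\},\qquad Z_0:=\{p\in Z\mid x(p)\in D\},\qquad U:=C\cap\inte Z_0 .
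\]
By \eqref{eq:box}, $\bar p$ is the only point of $C\cap Z$ with $x=0$, and
\begin{equation}\label{eq:ball}
p\in U,\quad\|q-p\|<r-\|x(p)\|\quad\Longrightarrow\quad q\in\inte Z_0 .
\end{equation}

The first lemma describes $C$ inside a box. For item c) in codimension one, compare \cite[Section 3]{GH14}.

\begin{lemma}\label{lem:box}
Let $Z$ be a box of a branched $d$-fold $C$.
\begin{itemize}
\item[a)] The fibers of $x:C\cap Z\to\R^d$ are finite.
\item[b)] The function
\[
\tau(t):=\sup\{\diam B\mid B\subset C\cap Z\text{ a continuum},\ \diam x(B)\le t\}
\]
satisfies $\lim_{t\downarrow0}\tau(t)=\tau(0)=0$.
\item[c)] If $O\subset\R^d$ is open and $\sigma:O\to C\cap Z$ is continuous with $x(\sigma(u))=u$, then $\sigma$ is $C^1$.
\end{itemize}
\end{lemma}

\begin{proof}
At an accumulation point of a fiber there would be a nonzero tangent vector in $\{0\}\times\R^{n-d}$, contrary to \eqref{eq:box}. This gives a). If b) failed, a Hausdorff limit of continua would be a continuum of positive diameter inside one fiber, contrary to a).

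For c), fix $u$ and put $\zeta:=z(\sigma(v))-z(\sigma(u))$. As $v\to u$, the normalized secants from $\sigma(u)$ to $\sigma(v)$ accumulate only in $T(\sigma(u))$. Thus
\[
\|\zeta-L(\sigma(u))(v-u)\|=o(\|v-u\|+\|\zeta\|).
\]
This forces $\|\zeta\|=O(\|v-u\|)$. Hence $z\circ\sigma$ has the derivative $L\circ\sigma$, which is continuous.
\end{proof}

Completeness will be used through a standard covering argument.

\begin{lemma}\label{lem:cover}
Let $\vartheta$ be a $C^1$ map from a neighborhood of a branched $d$-fold $C$ to a connected $d$-manifold. Suppose that $\vartheta|_C$ is proper and that $\vartheta'(p)$ is injective on $T(p)$ for all $p\in C$. Then $\vartheta\circ\iota$ is a covering map for every leaf $\iota$.
\end{lemma}

\begin{proof}
The map $\vartheta\circ\iota$ is a local diffeomorphism. By properness and the continuity of $T$, a partial lift of a piecewise $C^1$ path on $[0,1]$ has bounded speed. By completeness it extends to all of $[0,1]$. A local diffeomorphism with this lifting property is a covering map, cf.\ \cite[Chapter 7, Lemma 3.3]{dC92}.
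\end{proof}

Finally, {\em definable} means definable in some o-minimal expansion of the real field. For a smoothing function this refers to $(p,\mu)$ jointly. Besides the Tarski--Seidenberg theorem we use three facts from \cite{vdD98}.
\begin{itemize}
\item[(D1)] The sets of a definable family have a bounded number of connected components. The components of a semialgebraic set are semialgebraic.
\item[(D2)] A semialgebraic set-valued map with nonempty values has a semialgebraic selection.
\item[(D3)] If a continuous semialgebraic map $Y\to B$ has finite fibers, then $B$ has a finite partition into connected semialgebraic sets, over each of which $Y$ is the disjoint union of the images of finitely many continuous semialgebraic sections.
\end{itemize}

\section{Leaves via Epi-Smoothing}\label{sec:nec}

In this section $C$ is a branched $d$-fold with a consistent smoothing $s$, and $s_k:=s(\cdot,1/k)$. No relation between $n$ and $d$ is needed. The idea is that the valleys of $s_k$ can neither end nor branch, so that in the limit they form a manifold lying over $C$.

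Gradient consistency says nothing about large gradients. We therefore apply it only at critical points of quadratic perturbations of $s_k$, where $\nabla s_k$ is bounded. This leads to the following variant of the deformation lemma of critical point theory.

\begin{lemma}[Transport]\label{lem:transport}
Fix a box. There are numbers $\eps_k\to0$ and, for all large $k$, continuous maps
\[
\Phi_k:\{p\in Z_0\mid s_k(p)\le r^2/4\}\times D\to Z
\]
such that $\Phi_k(p,x(p))=p$ and
\begin{equation}\label{eq:transport}
s_k(\Phi_k(p,u))+\|x(\Phi_k(p,u))-u\|^2\le s_k(p)+\eps_k .
\end{equation}
\end{lemma}

\begin{proof}
Put $F_k(p,u):=s_k(p)+\|x(p)-u\|^2$ and
\[
S_k:=\{(p,u)\in Z\times D\mid F_k(p,u)\le r^2/2\}.
\]
By (S1), a cluster point $(p,u)$ of points $(p_k,u_k)\in S_k$ satisfies $p\in C$ and $\|x(p)-u\|<r$. Hence $\|z(p)\|\le\|x(p)\|<2r$. It follows that $S_k\subset(\inte Z)\times D$ for large $k$.

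With the convention $\sup\emptyset=0$, define
\[
c_k:=\frac1k+\sup\{2\|x(p)-u\|\mid(p,u)\in S_k,\ \nabla_pF_k(p,u)=0\}.
\]
We claim that $c_k\to0$. Let points $(p_k,u_k)$ as in this supremum converge to $(p,u)$ along a subsequence. Since $\nabla s_k(p_k)=(2(u_k-x(p_k)),0)$, property (S3) yields $(u-x(p),0)\in T(p)^\perp$. By \eqref{eq:box} this means $u=x(p)$, which proves the claim.

On the compact subset of $S_k$ where $2\|x(p)-u\|\ge c_k$, the gradient $\nabla_pF_k$ does not vanish. For large $\lambda_k>0$, the field $W_k:=-\lambda_k\nabla_pF_k$ therefore satisfies
\begin{equation}\label{eq:field}
\langle\nabla_pF_k(p,u),W_k(p,u)\rangle+2\|x(p)-u\|<c_k\qquad\forall\,(p,u)\in S_k .
\end{equation}
Approximating uniformly on $S_k$, we replace $W_k$ by a smooth, compactly supported map $\R^n\times\R^d\to\R^n$ for which \eqref{eq:field} still holds.

Given $p\in Z_0$ with $s_k(p)\le r^2/4$ and $u\in D$, put $u(t):=x(p)+t(u-x(p))$, solve
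\[
\dot q(t)=\|u-x(p)\|\,W_k(q(t),u(t)),\qquad q(0)=p,
\]
and set $\Phi_k(p,u):=q(1)$. This map is continuous, and $\Phi_k(p,x(p))=p$. While $(q(t),u(t))\in S_k$, inequality \eqref{eq:field} gives $\frac{d}{dt}F_k(q(t),u(t))\le2rc_k=:\eps_k$. The initial value of $F_k$ is $s_k(p)\le r^2/4$, and the curve can leave $S_k$ only at the level $r^2/2$. Once $\eps_k<r^2/4$, it thus stays in $S_k$ for $t\in[0,1]$, and \eqref{eq:transport} follows.
\end{proof}

To pass to the limit along all valleys at once, fix a free ultrafilter $\cU$ on $\mathbb N$. ``Almost all $k$'' refers to a set of indices in $\cU$. Recall that every sequence in a compact metric space has a $\cU$-limit, which is one of its cluster points. This applies to the continua in a closed ball, with the Hausdorff distance.

A {\em low sequence} is a uniformly bounded sequence of continua $A_k\subset\R^n$, defined for almost all $k$, such that
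\[
\lim_{\cU}\ \max_{A_k}s_k\le0 .
\]
By (S1), its $\cU$-limit is a continuum in $C$. For low sequences of points $(p_k)$ and $(q_k)$ put
\[
\Delta((p_k),(q_k)):=\inf\Big\{\lim_{\cU}\diam A_k\ \Big|\ (A_k)\text{ low},\ p_k,q_k\in A_k\text{ for almost all }k\Big\},
\]
where $\inf\emptyset=+\infty$. This is a limiting version of Mazurkiewicz's inner diameter distance. Taking unions of continua gives the triangle inequality. Let $X$ be the set of classes $[p_k]$ of low sequences of points at distance zero from each other, with the extended metric $\Delta$. The map
\[
\iota:X\to C,\qquad\iota[p_k]:=\lim_{\cU}p_k,
\]
is well defined and $1$-Lipschitz. It is surjective by (S2).

Now fix a box. Let $(A_k)$ be a low sequence in $Z_0$, let $p_k,q_k\in A_k$, and let $u_k,v_k\in D$ have $\cU$-limits $u,v$. By \eqref{eq:transport}, the continua $B_k:=\Phi_k(A_k\times[u_k,v_k])$ form a low sequence in $Z$. Since $\liminf_k\min_Zs_k\ge0$, the same inequality shows that $x(\Phi_k(p,w))-w$ tends to $0$ along $\cU$, uniformly in $(p,w)\in A_k\times D$. The limit $B\subset C\cap Z$ of $(B_k)$ thus satisfies $x(B)=[u,v]$, and we obtain
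\begin{equation}\label{eq:key}
x\big(\iota[\Phi_k(p_k,u_k)]\big)=u,\qquad
\Delta\big([\Phi_k(p_k,u_k)],[\Phi_k(q_k,v_k)]\big)\le\tau(\|u-v\|).
\end{equation}
These relations provide charts for $X$.

\begin{lemma}\label{lem:chart}
For $a=[p_k]\in\iota^{-1}(U)$, the formula $\psi_a(u):=[\Phi_k(p_k,u)]$ defines a continuous map $\psi_a:D\to X$ that depends only on $a$. Moreover, the following holds.
\begin{itemize}
\item[a)] We have $\iota(\psi_a(D))\subset C\cap Z_0$, $x(\iota(\psi_a(u)))=u$ and $\psi_a(x(\iota(a)))=a$.
\item[b)] If $a,b\in\iota^{-1}(U)$ have representatives in a common low sequence contained in $Z_0$, then $\psi_a=\psi_b$.
\item[c)] The set $P_a:=\psi_a(\inte D)$ is open in $X$, and $\psi_b=\psi_a$ for all $b\in P_a$.
\end{itemize}
\end{lemma}

\begin{proof}
At first regard $\psi_a$ as attached to the representative $(p_k)$. Apply \eqref{eq:key} with $A_k=\{p_k\}$ and use Lemma \ref{lem:box} b). Constant sequences $u_k,v_k$ give continuity and the first two assertions of a). The choice $u_k=x(p_k)$, $v_k=x(\iota(a))$ gives the third. Item b) is \eqref{eq:key} with $u_k=v_k=u$.

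Next, let $b=[q_k]$ satisfy $\Delta(a,b)<r-\|x(\iota(a))\|$. By \eqref{eq:ball}, $(p_k)$ and $(q_k)$ lie in a low sequence whose limit is contained in $\inte Z_0$. Hence $\iota(b)\in U$, and $\psi_b=\psi_a$ by b). So $\psi_a$ does not depend on the representative, and $b\mapsto\psi_b$ is locally constant on $\iota^{-1}(U)$. It is therefore constant on the connected set $P_a$, which contains $a$. Since $b\in P_b$ for every $b$, we conclude that $P_a=\{b\in\iota^{-1}(U)\mid\psi_b=\psi_a\}$. This set is open.
\end{proof}

We can now prove the necessary conditions.

\begin{theorem}\label{th:nec}
Let $s$ be a consistent smoothing of a branched $d$-fold $C\subset\R^n$.
\begin{itemize}
\item[a)] $C$ is covered by leaves.
\item[b)] If $C$ is compact and $s$ is definable, then finitely many compact leaves cover $C$.
\item[c)] If $s(\cdot,\mu)\le\delta(\cdot\mid C)$ for all $\mu>0$, then $C$ is an embedded $C^1$ manifold.
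\end{itemize}
\end{theorem}

\begin{proof}
a) By Lemma \ref{lem:chart}, the maps $x\circ\iota:P_a\to\inte D$ are homeomorphisms with inverses $\psi_a$. Each $\iota\circ\psi_a$ is $C^1$ on $\inte D$ by Lemma \ref{lem:box} c). As the box varies, these maps thus form a $C^1$ atlas of $X$ in which $\iota$ is an immersion. A component $M$ of $X$ is connected, metrizable and locally Euclidean, hence second countable. Since $\iota$ is surjective, it remains to show that $M$ is complete.

Let $(a_j)$ be a Cauchy sequence for $\ell$. Then $\iota(a_j)$ converges to some $\bar p\in C$. Take a box at $\bar p$ and an index $i$ with $\|\iota(a_i)-\bar p\|<r/2$ and $\ell(a_i,a_j)<r/2$ for $j\ge i$. A path from $a_i$ of length less than $r/2$ stays in $\iota^{-1}(U)$. The open sets $P_a$ partition $\iota^{-1}(U)$, so the path stays in $P_{a_i}$. Thus the tail of $(a_j)$ lies in the compact set $\psi_{a_i}(D)\subset M$, and the sequence converges.

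b) Take a box at $\bar p\in C$. By (D1) there is an $m$ such that every set
\begin{equation}\label{eq:level}
\{p\in Z\mid s_k(p)+\|p-\bar p\|^2\le t\},\qquad k\in\mathbb N,\ t\in\R,
\end{equation}
has at most $m$ components. Let $[p_k^0],\dots,[p_k^m]\in\iota^{-1}(\bar p)$, and consider \eqref{eq:level} at the level
\[
t_k:=\frac1k+\max_i\big(s_k(p_k^i)+\|p_k^i-\bar p\|^2\big).
\]
We have $\lim_\cU t_k\le0$, so these sets shrink to $\bar p$ along $\cU$. For some $i\ne j$, the points $p_k^i$ and $p_k^j$ lie in a common component $A_k$ for almost all $k$. The sequence $(A_k)$ is low, whence $[p_k^i]=[p_k^j]$. Thus $\iota^{-1}(\bar p)$ has at most $m$ points.

Every $P_a$ contains one of them, namely $\psi_a(0)$. Consequently $\iota^{-1}(U)$ is covered by at most $m$ compact sets $\psi_a(D)$. Finitely many sets $U$ cover $C$, so $X$ is compact, and its components are the required leaves.

c) Take a box at $\bar p\in C$. Now every constant sequence of continua in $C$ is low. For $q\in U$, the continuum $\iota(\psi_{[q]}(D))\subset C\cap Z_0$ contains $q$ and $\bar p$. Lemma \ref{lem:chart} b) gives $\psi_{[q]}=\psi_{[\bar p]}$. Hence $U=\iota(P_{[\bar p]})$, which is a $C^1$ graph over $\inte D$.
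\end{proof}

\section{Epi-Smoothing via Leaves}\label{sec:suff}

For the converse we perturb a large piece of a leaf into an embedded manifold, by Whitney's general position argument, and dig a narrow valley along it. Completeness leaves room to raise the valley floor slowly.

\begin{lemma}\label{lem:valley}
Let $\iota$ be a $C^1$ immersion of a $d$-manifold $M$ into a branched $d$-fold $C\subset\R^n$, and assume that $n>2d$ or that $\iota$ is injective. Let $\eps>0$, and let $\chi:M\to[0,1]$ be $C^1$ with compact support and $\|\chi'\|\le\eps^2$. Then there is a $C^1$ function $w:\R^n\to[0,1/\eps]$ with the following properties.
\begin{itemize}
\item[a)] If $\dist(p\mid C)\ge\eps$, then $w(p)=1/\eps$.
\item[b)] If $\chi(a)=1$, then $w$ has a zero within distance $\eps$ of $\iota(a)$. For injective $\iota$, the point $\iota(a)$ is itself a zero.
\item[c)] If $\nabla w(p)\ne0$, then there is $q\in C$ with $\|p-q\|\le\eps$ and
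\[
\dist(\nabla w(p)\mid N(q))\le\eps(1+\|\nabla w(p)\|).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $K\subset M$ be a compact neighborhood of the support of $\chi$, and let $e:M\to\R^m$ be an injective $C^1$ map. Approximate the orthogonal projector onto $N(p)$, uniformly on $\iota(K)$, by a symmetric matrix with polynomial entries. Let $Q(p)$ be the spectral projector of this matrix for its eigenvalues above $1/2$. If the approximation is close enough, then $Q$ is smooth and semialgebraic near $\iota(K)$, and its range is complementary to $T(p)$ on $\iota(K)$. Thus
\[
E:=\{(a,\nu)\mid Q(\iota(a))\nu=\nu\}
\]
is a $C^1$ vector bundle of total dimension $n$ over a neighborhood of $K$. For $\rho\ge0$ and $A\in\R^{n\times m}$ put
\[
E_\rho:=\{(a,\nu)\in E\mid a\in K,\ \|\nu\|\le\rho\},\qquad\Psi_A(a,\nu):=\iota(a)+Ae(a)+\nu .
\]
The derivative of $\Psi_0$ is invertible on $E_0$. By compactness there is $\kappa>0$, depending only on $\iota,e,K,Q$, such that
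\begin{equation}\label{eq:small}
\|A\|+\rho\le\kappa\min\{\eps,1\}
\end{equation}
implies that $\Psi_A'$ is invertible on $E_\rho$ and that
\begin{equation}\label{eq:close}
\|\Psi_A(a,\nu)-\iota(a)\|<\eps,\qquad\|Ae'(a)\xi+((Q\circ\iota)'(a)\xi)\nu\|\le\eps\|\xi\|
\end{equation}
for all $(a,\nu)\in E_\rho$ and $\xi\in T_aM$.

We next arrange that $\iota+Ae$ is injective. If $\iota$ is injective, take $A=0$. Otherwise, note that
\[
(a,b,A)\mapsto\iota(a)-\iota(b)+A(e(a)-e(b)),\qquad a\ne b,
\]
is a $C^1$ submersion. Its zero set is a manifold of dimension $2d+nm-n<nm$, whose projection to $\R^{n\times m}$ has measure zero. So arbitrarily small matrices $A$ will do. For such an $A$, the map $\Psi_A$ is injective on the compact set $E_0$ and locally injective near it. We can therefore choose $\rho>0$ such that \eqref{eq:small} holds and $\Psi_A$ is injective on $E_\rho$.

On the open set $\Psi_A(\inte E_\rho)$ define
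\begin{equation}\label{eq:w}
w(\Psi_A(a,\nu)):=\frac1\eps\Big(1-\chi(a)\max\big\{0,\,1-2\|\nu\|^2/\rho^2\big\}^2\Big),
\end{equation}
and put $w:=1/\eps$ elsewhere. Since $w-1/\eps$ has compact support in that open set, $w$ is $C^1$. Items a) and b) follow from \eqref{eq:close} and the choice of $A$.

For c), write $p=\Psi_A(a,\nu)$ and put $q:=\iota(a)$. Let $a(t)$ be a $C^1$ curve with $a(0)=a$ and $\dot a(0)=\xi$, and set $\nu(t):=Q(\iota(a(t)))\nu$. The function $\|\nu(t)\|^2$ is maximal at $t=0$, so its derivative vanishes there. Let $\zeta$ be the velocity of $\Psi_A(a(t),\nu(t))$ at $t=0$. Then \eqref{eq:close} and \eqref{eq:w} give
\[
\|\zeta-\iota'(a)\xi\|\le\eps\|\xi\|,\qquad|\langle\nabla w(p),\zeta\rangle|\le\eps^{-1}|\chi'(a)\xi|\le\eps\|\xi\|.
\]
Hence $|\langle\nabla w(p),\iota'(a)\xi\rangle|\le\eps(1+\|\nabla w(p)\|)\|\xi\|$. As $\iota'(a)$ maps $T_aM$ isometrically onto $N(q)^\perp$, this proves c).
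\end{proof}

To make the construction semialgebraic we need a suitable map $e$.

\begin{lemma}\label{lem:semialg}
Let $\iota$ be a $C^1$ immersion of a compact $d$-manifold $M$ into a semialgebraic branched $d$-fold $C$. Then there is an injective $C^1$ map $e:M\to\R^m$ such that $(\iota,e)(M)$ is semialgebraic.
\end{lemma}

\begin{proof}
Choose finitely many charts $\varphi_i=x_i\circ\iota:V_i\to B_i$ of the following kind. The map $x_i$ is the coordinate of a box $Z_i\supset\iota(V_i)$, the set $B_i$ is the open ball of radius $2r_i$ about $0$, and the sets $\{\|\varphi_i\|<r_i\}$ cover $M$. Each $\sigma_i:=\iota\circ\varphi_i^{-1}$ is a continuous section of $x_i:C\cap Z_i\to\R^d$ over $B_i$. By Lemma \ref{lem:box} a), fact (D3) applies. Over each connected piece of the partition, $\sigma_i$ equals one of the semialgebraic sections. So $\sigma_i$ is semialgebraic.

The set $\varphi_i(V_i\cap V_j)$ is an open subset of the semialgebraic set
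\[
O_{ij}:=\{u\in B_i\mid x_j(\sigma_i(u))\in B_j\}.
\]
It is also closed in $O_{ij}$, since it is the set where $\varphi_i^{-1}$ and $\varphi_j^{-1}\circ x_j\circ\sigma_i$ agree. Hence it is a union of components of $O_{ij}$, and it is semialgebraic. So is the transition map $x_j\circ\sigma_i$ on it.

Put $\eta_i:=\max\{0,r_i^2-\|\varphi_i\|^2\}^2$ and $e:=(\eta_i,\eta_i\varphi_i)_i$, each entry being extended by zero outside $V_i$. This map is $C^1$, injective, and semialgebraic in every chart.
\end{proof}

We arrive at the main result.

\begin{theorem}\label{th:main}
Let $C\subset\R^n$ be a branched $d$-fold.
\begin{itemize}
\item[a)] If $n>2d$, then $C$ has a consistent smoothing if and only if it is covered by leaves.
\item[b)] If $n>2d$ and $C$ is compact and semialgebraic, the following are equivalent:
\begin{itemize}
\item[(i)] $C$ has a semialgebraic consistent smoothing;
\item[(ii)] $C$ has a definable consistent smoothing;
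\item[(iii)] $C$ is covered by finitely many compact leaves.
\end{itemize}
\item[c)] If $C$ is compact, then it has a consistent smoothing with $s(\cdot,\mu)\le\delta(\cdot\mid C)$ for all $\mu>0$ if and only if it is an embedded $C^1$ manifold.
\end{itemize}
\end{theorem}

\begin{proof}
In view of Theorem \ref{th:nec}, only the constructions remain.

a) Fix $\mu>0$. Choose finitely many points of $C$ such that every $p\in C$ with $\|p\|\le1/\mu$ is within distance $\mu$ of one of them. Let $M$ be the disjoint union of one leaf through each chosen point, and mark a preimage of the point on its leaf. The distance $\ell_0$ to the marked points is $1$-Lipschitz on $M$. Its sublevel sets are compact by the Hopf--Rinow theorem for length spaces \cite[Theorem 2.5.28]{BBI01}. Mollifying in small charts and gluing with a partition of unity, we find a $C^1$ function $\ell_1$ with $|\ell_1-\ell_0|\le1$ and $\|\ell_1'\|\le2$.

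Let $\eta:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ near $+\infty$, with $|\eta'|\le\mu^2/2$. Apply Lemma \ref{lem:valley} with $\eps=\mu$ and $\chi=\eta\circ\ell_1$, and put $s(\cdot,\mu):=w$. Since $s\ge0$, items a) and b) of the lemma give epi-convergence to $\delta(\cdot\mid C)$. Item c) and the closedness of the graph of $N$ give the inclusion $\subset$ in \eqref{eq:gc}.

b) Assume (iii), and let $M$ be the disjoint union of the leaves. In the proof of Lemma \ref{lem:valley} take $\eps=\mu$, $\chi\equiv1$, $K=M$ and $e$ from Lemma \ref{lem:semialg}. Then $Q$ and $\kappa$ can be fixed independently of $\mu$. Identify $M$ with the semialgebraic set $(\iota,e)(M)$. Consider the triples $(\mu,A,\rho)$ with $\rho>0$ for which \eqref{eq:small} holds and $\Psi_A$ is injective on $E_\rho$. They form a semialgebraic set with a nonempty fiber over every $\mu>0$. By (D2) we can choose $A$ and $\rho$ semialgebraically in $\mu$. Formula \eqref{eq:w} then defines a semialgebraic function $s$, which is a consistent smoothing as in a).

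c) Apply Lemma \ref{lem:valley} to the inclusion of $M=C$, with $\chi\equiv1$ and $\eps=\mu$.
\end{proof}

The next two examples show that regularity does not imply existence.

\begin{example}[Two polynomial equations in $\R^4$]
Let $C:=\{(u,z)\in\mathbb C^2\mid z^2=u^3\}$. Away from the origin this is a smooth surface whose tangent plane has the complex slope $3z/(2u)$, of modulus $\frac32|u|^{1/2}$. At the origin the tangent cone is $\mathbb C\times\{0\}$. So $C$ is a branched $2$-fold. A leaf through the origin would provide a continuous square root of $u^3$ near $0$, and there is none. By Theorem \ref{th:nec}, the regular convex composite function $\delta(z^2-u^3\mid\{0\})$ has no gradient consistent epi-smoothing function.
\end{example}

\begin{example}[A ramp in $\R^3$]
Let $C\subset\R^2\times\R$ consist of the paraboloids $z=\pm\|u\|^2$ and the ramp $z=u_1\|u\|$, $u_2\ge0$. These three $C^1$ graphs are tangent wherever they meet, and the boundary of the ramp lies in the paraboloids. So $C$ is a branched $2$-fold, and each of its points lies on a $C^1$ disc in $C$. By Lemma \ref{lem:cover}, a leaf is the graph of a continuous function on $\R^2$. For a leaf through $(0,1,0)$, this function equals $u_1$ on the upper unit semicircle. On the lower semicircle it would have to pass from $-1$ to $1$ while taking only these two values. Hence $C$ has no consistent smoothing.
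\end{example}

The bound $n>2d$ in Theorem \ref{th:main} a) is sharp for every $d\ge2$.

\begin{example}[Two tangent leaves in $\R^{2d}$]
Let $d\ge2$, put $\sigma^i(u):=(u,i\|u\|^2u)$ for $i\in\{0,1\}$, and let $C:=\sigma^0(\R^d)\cup\sigma^1(\R^d)$. This branched $d$-fold is covered by two leaves. Suppose that it has a consistent smoothing, and take a box at the origin.

As $D\setminus\{0\}$ is connected, $\sigma^0$ and $\sigma^1$ are the only continuous sections of $C$ over $D$. Since $\iota:X\to C$ is surjective, there are $a^i=[p_k^i]$ with $\iota\circ\psi_{a^i}=\sigma^i$. Put $\sigma_k^i:=\Phi_k(p_k^i,\cdot)$. By \eqref{eq:key}, we have $[\sigma_k^i(u_k)]=\psi_{a^i}(\lim_\cU u_k)$ for all $u_k\in D$. In particular, $\sigma_k^i\to\sigma^i$ uniformly on $D$ along $\cU$.

The map $(u,v)\mapsto\sigma^0(u)-\sigma^1(v)$ is a homeomorphism of $\R^{2d}$ fixing $0$, so it has degree $\pm1$. For almost all $k$ there are thus $u_k,v_k\in D$ with $\sigma_k^0(u_k)=\sigma_k^1(v_k)$, and their $\cU$-limits vanish. Hence $\psi_{a^0}(0)=\psi_{a^1}(0)$, and Lemma \ref{lem:chart} c) gives the contradiction $\sigma^0=\sigma^1$ on $D$. So $C$ has no consistent smoothing, whereas $C\times\{0\}\subset\R^{2d+1}$ has one.
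\end{example}

\section{Wang Tiles}\label{sec:tiles}

A {\em tile set} is a nonempty finite set $\cT$ of positive integers, each $t\in\cT$ carrying west, east, south and north colors $\mathsf w_t,\mathsf e_t,\mathsf s_t,\mathsf n_t\in\Z$. A {\em tiling} assigns a tile to every square
\[
R_{ij}:=[i\pi,(i+1)\pi]\times[j\pi,(j+1)\pi],\qquad(i,j)\in\Z^2,
\]
so that adjacent tiles have the same color on their common edge. It is {\em periodic} if it is invariant under a subgroup of finite index in $\Z^2$. We call $\cT$ {\em balanced} if its sets of west and east colors coincide, and so do its sets of south and north colors. The tiles used in any one tiling form a balanced set.

For $t\in\cT$ and $\alpha,\beta\in\{\pm1\}$, consider the following system in $(a,b,z)\in\R^2\times\R^2\times\R$:
\begin{equation}\label{eq:system}
\begin{aligned}
(\|b\|^2-1)^2&=\beta b_2^3,\\
(\|a\|^2-1)^2&=\alpha a_2^3(1+tb_2^2),\\
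z&=b_2^2\big[(1+\alpha a_1)\mathsf w_t+(1-\alpha a_1)\mathsf e_t\big]
+a_2^2\big[(1+\beta b_1)\mathsf s_t+(1-\beta b_1)\mathsf n_t\big].
\end{aligned}
\end{equation}
Let $h_{t,\alpha,\beta}$ be the sum of the squares of the three residuals, and put
\[
h_\cT:=\prod_{t,\alpha,\beta}h_{t,\alpha,\beta},\qquad C_\cT:=\{p\in\R^5\mid h_\cT(p)=0\}.
\]
The polynomial $h_\cT$ has integer coefficients and is computable from $\cT$.

To describe $C_\cT$, note that solutions of \eqref{eq:system} have $a\ne0$, $b\ne0$, $\alpha a_2\ge0$ and $\beta b_2\ge0$. Write $a=\rho_1(\cos\theta_1,\sin\theta_1)$ and $b=\rho_2(\cos\theta_2,\sin\theta_2)$, and let
\[
\vartheta(a,b,z):=(\theta_1,\theta_2)\in(\R/2\pi\Z)^2 .
\]
The function $\lambda(\rho):=\rho^{1/2}-\rho^{-3/2}$ is a diffeomorphism of $(0,\infty)$ onto $\R$ with $\lambda(1)=0$. For $\theta\in R_{ij}$, $\alpha=(-1)^i$ and $\beta=(-1)^j$, the first two equations say that
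\begin{equation}\label{eq:polar}
\lambda(\rho_2)=\gamma_2|\sin\theta_2|^{3/2},\qquad\lambda(\rho_1)=\gamma_1|\sin\theta_1|^{3/2}(1+tb_2^2)^{1/2}
\end{equation}
for some $\gamma\in\{\pm1\}^2$. Given $t$ and $\gamma$, this determines $b$, then $a$, and then $z$ as $C^1$ functions of $\theta\in R_{ij}$. We call the resulting map $R_{ij}\to\R^5$ a {\em patch} of the tile $t$. Its composition with $\vartheta$ is reduction modulo $2\pi$, so it is a $C^1$ embedding. Up to translations by $(2\pi\Z)^2$ there are finitely many patches, and $C_\cT$ is the union of their images.

The next lemma records how patches meet.

\begin{lemma}\label{lem:patch}
Consider two patches whose squares contain the point $\theta$.
\begin{itemize}
\item[a)] If $\theta$ is interior to a square, they agree at $\theta$ only if they have the same $t$ and $\gamma$.
\item[b)] If $\theta$ is interior to a vertical (horizontal) edge, they agree at $\theta$ if and only if they have the same color on this edge and the same $\gamma_2$ (the same $\gamma_1$).
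\item[c)] If $\theta$ is a vertex, they agree at $\theta$.
\item[d)] If they agree at $\theta$, so do their derivatives.
\end{itemize}
\end{lemma}

\begin{proof}
Inside a square both sines and $b_2$ are nonzero, so \eqref{eq:polar} recovers $\gamma_2$, $\gamma_1$ and $t$ from the value of the patch. This is a).

On a closed vertical edge of color $c$ we have $a=(\cos\theta_1,0)$ and $z=2cb_2^2$, while $b$ is determined by $\theta_2$ and $\gamma_2$. Since $\rho_1$, $a_1$ and $a_2^2$ have vanishing $\theta_1$-derivatives there,
\[
\partial_{\theta_1}a=(0,\cos\theta_1),\qquad\partial_{\theta_1}b=0,\qquad\partial_{\theta_1}z=0 .
\]
On a closed horizontal edge of color $c$ we have $b=(\cos\theta_2,0)$ and $z=2ca_2^2$, while $a$ is determined by $\theta_1$ and $\gamma_1$. Since $\rho_2$, $b_1$ and $b_2^2$ have vanishing $\theta_2$-derivatives there,
\[
\partial_{\theta_2}a=0,\qquad\partial_{\theta_2}b=(0,\cos\theta_2),\qquad\partial_{\theta_2}z=0 .
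\]
The values give b) and c). The two displays give d) at a vertex. Patches that agree at an interior point of an edge agree on the whole edge, and the displays show that their transverse derivatives agree too. Inside a square, d) follows from a).
\end{proof}

\begin{corollary}\label{cor:fold}
If $\cT$ is balanced, then $C_\cT$ is a compact branched $2$-fold, and $\vartheta$ satisfies the hypotheses of Lemma \ref{lem:cover}.
\end{corollary}

\begin{proof}
Let $p=\sigma(\theta)$ for a patch $\sigma$. By Lemma \ref{lem:patch} d), $T(p\mid C_\cT)$ is the union of the cones $\sigma'(\theta)T(\theta\mid R_{ij})$ over those squares $R_{ij}\ni\theta$ that carry a patch through $p$. As $\cT$ is balanced, items b) and c) show that every square containing $\theta$ does so. Hence $T(p\mid C_\cT)=\sigma'(\theta)\R^2$. This plane depends continuously on $p$ on each of the finitely many compact images of patches, and thus on $C_\cT$. Finally, $\vartheta'(p)\sigma'(\theta)$ is the identity.
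\end{proof}

Since $5>2\cdot2$, Theorem \ref{th:main} applies to $C_\cT$.

\begin{theorem}\label{th:tiles}
Let $\cT$ be a balanced tile set.
\begin{itemize}
\item[a)] $C_\cT$ has a consistent smoothing if and only if every tile occurs in a tiling.
\item[b)] $C_\cT$ has a definable, or equivalently a semialgebraic, consistent smoothing if and only if every tile occurs in a periodic tiling.
\end{itemize}
\end{theorem}

\begin{proof}
Take a tiling and fix $\gamma$. By Lemma \ref{lem:patch}, the corresponding patches fit together to a $C^1$ immersion $\R^2\to C_\cT$. Its length metric is uniformly equivalent to the Euclidean one, so it is a leaf. If the tiling is invariant under a subgroup $\Lambda$ of finite index, this leaf descends to the compact manifold $\R^2/2\pi\Lambda$. Now let $t$ occur in the tiling. The four choices of $\gamma$ and the translates of the tiling by $\{0,1\}^2$ give sixteen leaves that cover all patches of $t$. By Theorem \ref{th:main}, the conditions in a) and b) are sufficient.

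Conversely, fix $t\in\cT$, and let $p$ be the value of a patch of $t$ at an interior point $\theta$ of its square. If $C_\cT$ has a consistent smoothing, then a leaf $\iota:M\to C_\cT$ passes through $p$. By Lemma \ref{lem:cover}, $\vartheta\circ\iota$ is a covering of the torus. So the quotient map $\R^2\to(\R/2\pi\Z)^2$ lifts to a map $G:\R^2\to M$ with $\iota(G(\theta))=p$. By Lemma \ref{lem:patch} a) and continuity, $\iota\circ G$ coincides with a single patch on each square. By Lemma \ref{lem:patch} b), the tiles of these patches form a tiling, and it contains $t$.

If the smoothing is definable, we may take $M$ compact. The covering is then finite, so $G$ is invariant under a subgroup of finite index in $(2\pi\Z)^2$. Hence the tiling is periodic.
\end{proof}

\section{Constrained Optimization}\label{sec:opt}

Let $\phi:\R^n\to\R$ and $h:\R^n\to\R^m$ be $C^1$, and consider the problem
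\begin{equation}\label{eq:problem}
\text{minimize }\ \phi(p)\quad\text{subject to}\quad h(p)=0 .
\end{equation}
As in \cite[Section 6]{BH13}, it amounts to minimizing the convex composite function
\[
f:=\phi+\delta(h(\cdot)\mid\{0\})=\phi+\delta(\cdot\mid C),\qquad C:=h^{-1}(0).
\]
We have $\partial f=\nabla\phi+N(\cdot\mid C)$ on $C$. Thus $s$ is a gradient consistent epi-smoothing function for $f$ exactly when $s-\phi$ is a consistent smoothing of $C$. We do not assume BCQ, but only that $C$ is a branched $d$-fold. Then $f$ is still subdifferentially regular.

We first note that, at a singular feasible set, no reformulation and no choice of kernel can make the construction of \cite{BH13} consistent. Recall that this construction uses $(g\#\omega_\mu)(y):=\inf_v\{g(v)+\mu\omega((y-v)/\mu)\}$ with a finite kernel $\omega$.

\begin{corollary}
Let $C$ be a branched $d$-fold which is not an embedded $C^1$ manifold. Then no epi-smoothing function $s\le f$ is gradient consistent. The same holds for every epi-smoothing function of the form $(g\#\omega_\mu)\circ H$ with $f=g\circ H$.
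\end{corollary}

\begin{proof}
The first claim is Theorem \ref{th:nec} c). For the second, note that $g\#\omega_\mu\le g+\mu\omega(0)$ and subtract the constant $\mu\omega(0)$.
\end{proof}

We now turn to the recognition problem. Berger \cite{Ber66} proved that it is undecidable whether a tile set admits a tiling, and that some tile set admits a tiling but no periodic one. Gurevich and Koryakov \cite{GK72} proved that it is undecidable whether a tile set admits a periodic tiling. Let $\mathcal H$ be the class of polynomials $h\in\Z[p_1,\dots,p_5]$ whose real zero set is a compact branched $2$-fold.

\begin{theorem}\label{th:undec}
Fix a polynomial objective $\phi$ on $\R^5$, and consider \eqref{eq:problem} for $h\in\mathcal H$.
\begin{itemize}
\item[a)] No algorithm decides, given $h\in\mathcal H$, whether $f$ has a gradient consistent epi-smoothing function.
\item[b)] No algorithm decides, given $h\in\mathcal H$, whether $f$ has a semialgebraic one.
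\item[c)] For some $h\in\mathcal H$, the function $f$ has a gradient consistent epi-smoothing function, but none that is definable in any o-minimal structure.
\end{itemize}
\end{theorem}

\begin{proof}
We claim that a tile set $\cT$ admits a tiling if and only if $C_{\cT'}$ has a consistent smoothing for some nonempty balanced $\cT'\subset\cT$. Both directions follow from Theorem \ref{th:tiles} a); for ``only if'', let $\cT'$ consist of the tiles used in one tiling. The finitely many polynomials $h_{\cT'}$ are computable from $\cT$ and lie in $\mathcal H$ by Corollary \ref{cor:fold}. An algorithm as in a) would thus contradict \cite{Ber66}. The same argument with periodic tilings, Theorem \ref{th:tiles} b) and \cite{GK72} proves b).

For c), take a tiling by a tile set that admits no periodic tiling, and let $\cT'$ consist of the tiles it uses. Then $h=h_{\cT'}$ has the required properties by Theorem \ref{th:tiles}.
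\end{proof}

For polynomial data, BCQ, regularity and membership in $\mathcal H$ can all be checked by quantifier elimination. By item a), no condition that can be checked in this way is both necessary and sufficient for existence. In the situation of item c), the lack of a formula reflects a concrete defect: every consistent smoothing splits a unique solution into arbitrarily many local solutions.

\begin{corollary}
Let $h$ be as in Theorem \ref{th:undec} c), and let $s$ be any consistent smoothing of $C=h^{-1}(0)$. Then there is $\bar p\in C$ such that, in every neighborhood of $\bar p$, the number of local minimizers of $s(\cdot,1/k)+\|\cdot-\bar p\|^2$ has no finite bound independent of $k$.
\end{corollary}

\begin{proof}
Otherwise every $\bar p\in C$ has a box containing at most $m$ such minimizers for all $k$, where $m$ depends on $\bar p$. Consider the set \eqref{eq:level} at the level $t_k$. For almost all $k$ it lies in $\inte Z$. On a component containing some $p_k^i$, the function has a minimum below $t_k$, which is therefore a local minimum. So two of the points $p_k^0,\dots,p_k^m$ share a component. This was the only use of definability in the proof of Theorem \ref{th:nec} b). Hence finitely many compact leaves cover $C$, and Theorem \ref{th:main} b) contradicts the choice of $h$.
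\end{proof}

\section{Final Remarks}\label{sec:final}

We have shown that subdifferential regularity does not guarantee a gradient consistent epi-smoothing function. For branched $d$-folds with $n>2d$, the only obstruction is a point that lies on no leaf, and this obstruction cannot be detected by an algorithm.

The value $+\infty$ plays no essential role. The function $\min\{1,\delta(\cdot\mid C)\}$ is bounded and subdifferentially regular, with subdifferential $N(p)$ on $C$ and $\{0\}$ elsewhere. Section \ref{sec:nec} applies to it as well, because only levels up to $r^2/2<1$ are used there. In Section \ref{sec:suff} one replaces $w$ by $\eps w$. Hence Theorems \ref{th:main} and \ref{th:undec} also hold with this function in place of the indicator.

Two questions are left open. We do not know whether existence is decidable for polynomial constraints in three or four variables. Nor do we know whether every {\em continuous} subdifferentially regular function has a gradient consistent epi-smoothing function.

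\end{document}
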